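# Courtship by Diagonal Pivots

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Abeledo and Rothblum identified the Gale-Shapley algorithm with certain sequences of diagonal pivots of the dual simplex method with zero objective. We show that every sequence of such pivots, from every complementary basis, ends at a feasible solution. The solution is a stable matching in marriage problems and a half-integral fractional stable matching in roommates problems. With $|E|$ acceptable pairs and strict preferences, Zadeh's rule for selecting the diagonal pivots takes at most $2|E|^2$ of them, however ties are broken.

## 1. INTRODUCTION

In the *stable marriage problem* of Gale and Shapley [12], men and women rank their acceptable mates in strict order. One seeks a matching that no acceptable pair would jointly abandon in order to be together. The *stable roommates problem* is the same problem without the division of the players into two sides. A marriage problem always has a stable matching, which the courtship algorithm of [12] finds. A roommates problem may have none.

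Vande Vate [23] and Rothblum [19] described the convex hull of the stable matchings of a marriage problem by linear inequalities. Abeledo and Rothblum [1] showed that in a roommates problem the same inequalities define a nonempty polytope with half-integral extreme points. In [2] they proved that the Gale-Shapley algorithm is an execution of the dual simplex method, with zero objective, on this system. Each accepted proposal exchanges the surplus variable of a pair for the matching variable of the same pair. We call an exchange of these two variables, in either direction, a *diagonal pivot*. The theorem of [2] concerns marriage problems, one initial basis, and the orders of pivots that the men's proposals generate. Its authors left open whether linear programming arguments alone can show that the pivots end at a feasible solution.

There are reasons to expect the order to matter. Knuth [14] showed that satisfying blocking pairs one at a time can cycle. A random order converges [18], but may take exponential time [3]. Diagonal pivots are the simple principal pivots of linear complementarity theory [6], and these can cycle even for P-matrices [21]. They terminate under every rule for K-matrices [10], but our matrix has positive off-diagonal entries and can be singular.

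The polynomial pivoting bounds that we know for stable matchings use rules designed for the purpose. Faenza, He, and Sethuraman [8] give one for Scarf's algorithm on marriage problems, and Black, Kafer, and Sanità [4] give one for the primal simplex method on 0/1 polytopes. Short sequences of pivots can also be constructed in general when the final basis is already known [11].

Our main result, Theorem 6, holds for both marriage and roommates problems and for every complementary initial basis. It shows that a diagonal pivot is available whenever the basic solution is infeasible, and that no order of diagonal pivots can cycle. This part uses only the linear algebra of the bases, and it supplies the argument asked for in [2]. The theorem also shows that Zadeh's rule [24], which selects a negative variable that has left the basis least often, needs at most $2|E|^2$ diagonal pivots, where $E$ is the set of acceptable pairs. This rule does not consult the preferences, and on general linear programs it is exponential [7]. Finally, for a suitable ordering of the pairs, the least-index rule needs at most $2|E|$ diagonal pivots. Theorem 7 shows that the quadratic bound has the right order and that other orderings can take exponentially many pivots. As in [2], the objective is zero throughout.

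## 2. THE MODEL AND ITS LINEAR SYSTEM

A *stable matching problem* consists of a finite simple graph $G=(V,E)$ and, for each $v\in V$, a linear order $>_v$ on the edges containing $v$. Vertices are called *players* and edges are called *pairs*. We write $f>_v e$ when $v$ prefers $f$ to $e$. The problem is a *marriage problem* if $G$ is bipartite. A matching $\mu$ is *stable* if for each $e\in E\setminus\mu$ there are $v\in e$ and $f\in\mu$ with $f>_v e$.

Let $N\in R^{V\times E}$ be the incidence matrix of $G$. Define $D\in R^{E\times E}$ by setting $D_{ef}=1$ if $f=e$ or if $f>_v e$ for a common player $v$, and $D_{ef}=0$ otherwise. With $\mathbf 1$ denoting a vector of ones, we study the system

$$Nx+s=\mathbf 1,\qquad Dx-t=\mathbf 1,\qquad x,s,t\ge 0. \tag{1}$$

For marriage problems this is the system (13)–(16) of [2]. The vectors $x$ that occur in its solutions are the *fractional stable matchings*. It is immediate from the definitions that the integral ones are the incidence vectors of the stable matchings.

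Two distinct pairs have at most one player in common, and such a player prefers exactly one of them. Hence

$$D+D^T=N^TN,\qquad N^T\mathbf 1=2\cdot\mathbf 1. \tag{2}$$

These identities underlie the relation between primal and dual solutions found by Roth, Rothblum, and Vande Vate [17]; see also [1].

The variables $x_e$ and $t_e$ are *complements* of each other. For $\Pi\subseteq E$ let

$$\mathcal B(\Pi)=\{x_e:e\in\Pi\}\cup\{t_e:e\notin\Pi\}\cup\{s_v:v\in V\}.$$

This set is a basis of (1) exactly when the principal submatrix $D_\Pi$ indexed by $\Pi$ is nonsingular, the empty matrix counting as nonsingular. In that case we call it a *complementary basis*. Its basic solution is determined by

$$x_e=0\quad(e\notin\Pi),\qquad t_e=0\quad(e\in\Pi). \tag{3}$$

A pair $e$ is *violated* at this basis if the basic one of $x_e,t_e$ is negative.

Every matching $\mu$ gives a complementary basis, because $D_\mu$ is an identity matrix. There $x$ is the incidence vector of $\mu$, and the violated pairs are those that block $\mu$. At other complementary bases $x$ can have negative entries.

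## 3. THE DUAL SIMPLEX METHOD WITH DIAGONAL PIVOTS

Fix a basis of (1) and a nonbasic variable $z'$. The *direction* of $z'$ is the unique solution $(\xi,\sigma,\tau)$ of

$$N\xi+\sigma=0,\qquad D\xi-\tau=0$$

whose $z'$-component is $1$ and whose other nonbasic components are $0$. Its basic components are the negatives of the tableau entries in the column of $z'$.

With zero objective, an iteration of the dual simplex method selects a negative basic variable $z$ and a nonbasic variable $z'$ whose direction has a positive $z$-component. Replacing $z$ by $z'$ gives a new basis. The new basic solution is the old one plus the multiple of the direction that brings $z$ to zero. If no such $z'$ exists, the system is infeasible. Following [2], we call this method *Algorithm FDS*. We study the version in which $z'$ is always the complement of $z$.

ALGORITHM DP

*Initialization*

0. Choose $\Pi\subseteq E$ such that $\mathcal B(\Pi)$ is a basis, for example any matching.

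*Main iteration*

1. If no pair is violated at $\mathcal B(\Pi)$, stop and return the basic solution. Otherwise select a violated pair $e$.
2. Remove $e$ from $\Pi$ if $e\in\Pi$, and add it otherwise. Return to step 1.

We call step 2 a *pivot on* $e$. Two rules for step 1 will be analyzed.

- *Zadeh's rule* [24] selects a violated pair whose basic variable has left the basis the fewest times since the start of the execution. Ties are broken arbitrarily. This is the dual form of the least-entered rule.
- The *least-index rule* of Murty [15] selects the first violated pair in a fixed ordering of $E$.

The first lemma shows that Algorithm DP is well defined.

LEMMA 1. *Let $e$ be violated at a complementary basis. Let $z$ be the basic one of $x_e,t_e$, and let $(\xi,\sigma,\tau)$ be the direction of its complement. Then $\sigma\neq0$, and the $z$-component of the direction is $\frac12\|\sigma\|^2$. Consequently, the pivot on $e$ is an iteration of Algorithm FDS, it yields a complementary basis, and it changes the vector $s$.*

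PROOF. Let $(x,s,t)$ be the basic solution, let $\zeta<0$ be the value of $z$, and let $\gamma$ be the $z$-component of the direction. For $f\ne e$, the nonbasic one of $x_f,t_f$ vanishes both in the basic solution and in the direction. So $\xi_f\tau_f=0$ and $x_f\tau_f+t_f\xi_f=0$. The complement of $z$ has value $0$ and component $1$, so $\xi_e\tau_e=\gamma$ and $x_e\tau_e+t_e\xi_e=\zeta$. Summing over all pairs and using (2), we obtain

$$\gamma=\xi^TD\xi=\tfrac12\|N\xi\|^2=\tfrac12\|\sigma\|^2$$

and

$$\zeta=x^TD\xi+(Dx-\mathbf 1)^T\xi=(Nx-\tfrac12\mathbf 1)^TN\xi=(s-\tfrac12\mathbf 1)^T\sigma .$$

Since $\zeta\ne0$, the second equation gives $\sigma\neq0$, and the first then gives $\gamma>0$. The pivot adds the nonzero vector $(-\zeta/\gamma)\sigma$ to $s$. ∎

The theorem of [2] describes particular executions of Algorithm DP. At any stage of the Gale-Shapley algorithm, let $\Pi$ be the set of proposals accepted so far and let $\mu\subseteq\Pi$ be the current matching. In a pair of $\Pi\setminus\mu$, the woman now has a better mate and the man does not. So the incidence vector of $\mu$ satisfies (3). The next accepted proposal blocks $\mu$. By Lemma 1 and induction from $\Pi=\emptyset$, each $\mathcal B(\Pi)$ is a basis and each acceptance is a pivot on a violated pair.

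## 4. THE MAIN RESULT

We begin by solving (3) for an arbitrary complementary basis. For this we view the preference lists as a network with one gate for each pair, a representation due to Subramanian [22] and Feder [9]. Here a basis prescribes a routing through each gate. The link between singular submatrices and closed routes is in the spirit of Cohn and Lempel [5].

A player $v$ who belongs to $d$ pairs has the *positions* $(v,0),\dots,(v,d)$. The first is a *top* and the last is a *bottom*. If $e$ is the $i$th best pair of $v$, put $e_v^-=(v,i-1)$ and $e_v^+=(v,i)$. A pair $e=uv$ thus has two *entrances* $e_u^-,e_v^-$ and two *exits* $e_u^+,e_v^+$.

For $x\in R^E$, the *load* $a(v,i)$ is the sum of $x_e$ over the $i$ best pairs of $v$. The load is $0$ at each top and $(Nx)_v$ at the bottom of $v$. For $e=uv$,

$$a(e_u^+)=a(e_u^-)+x_e,\qquad (Dx)_e=a(e_u^-)+a(e_v^-)+x_e. \tag{4}$$

For $\Pi\subseteq E$, define a digraph $H(\Pi)$ on the positions. Each pair $e=uv$ contributes two arcs:

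- if $e\notin\Pi$, the *straight* arcs $e_u^-\to e_u^+$ and $e_v^-\to e_v^+$;
- if $e\in\Pi$, the *crossing* arcs $e_u^-\to e_v^+$ and $e_v^-\to e_u^+$.

No arc enters a top, and exactly one arc enters every other position. No arc leaves a bottom, and exactly one arc leaves every other position. The components of $H(\Pi)$ are therefore $|V|$ paths, each running from a top to a bottom, and possibly some cycles. Below, "path" and "cycle" refer to these components.

LEMMA 2. *Let $\mathcal B(\Pi)$ be a basis with basic solution $(x,s,t)$.*

(a) *At a position on a path of $H(\Pi)$, the load is $0$ or $1$ according as the number of crossing arcs preceding the position is even or odd. At a position on a cycle, the load is $\frac12$.*

(b) *We have $s\in\{0,1\}^V$, and $2x$ is integral. In a marriage problem $x$ is integral.*

(c) *Let $e=uv$, $\alpha=a(e_u^-)$, and $\beta=a(e_v^-)$. The basic variable of $e$ has value $1-\alpha-\beta$ if $e\in\Pi$, and $\alpha+\beta-1$ if $e\notin\Pi$. If $e$ is not violated, then*

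$$a(e_u^+)=\max\{\alpha,1-\beta\},\qquad a(e_v^+)=\max\{\beta,1-\alpha\}. \tag{5}$$

PROOF. The values in (c) follow from (3) and (4). If $e$ is not violated, they give $x_e=\max\{0,1-\alpha-\beta\}$ whether or not $e\in\Pi$, and (5) follows.

By (3) and (4), a straight arc preserves the load, while a crossing arc changes a load $\lambda$ to $1-\lambda$. This proves (a) for paths and for cycles with an odd number of crossing arcs. We show that there are no other cycles.

Suppose that a cycle $C$ has an even number of crossing arcs. Then there is a function $b$ on the positions that is $0$ off $C$ and $\pm1$ on $C$, is preserved along straight arcs, and is negated along crossing arcs. Put $\xi_e=0$ for $e\notin\Pi$, and $\xi_e=-b(e_u^-)-b(e_v^-)$ for $e=uv\in\Pi$. Then $b(e_u^+)=b(e_u^-)+\xi_e$ for every pair $e$ and each $u\in e$. Since $b$ vanishes at the tops, it is the load of $\xi$, and in particular $\xi\ne0$. By (4), $(D\xi)_e=0$ for all $e\in\Pi$. This contradicts the nonsingularity of $D_\Pi$ and completes the proof of (a).

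Every bottom lies on a path, so $s\in\{0,1\}^V$. Every $x_e$ is a difference of two loads, so $2x$ is integral. In a marriage problem the crossing arcs are exactly the arcs that pass between the two sides. Any cycle would have an even number of them, so there are no cycles and all loads are integral. ∎

COROLLARY 3. *Let $e$ be violated at the basis $\mathcal B(\Pi)$. Then some entrance of $e$ lies on a path of $H(\Pi)$. If an entrance of $e$ has load $0$, then $e\notin\Pi$. If an entrance of $e$ has load $1$, then $e\in\Pi$.*

PROOF. The entrance loads $\alpha,\beta$ lie in $[0,1]$. By Lemma 2(c), either $e\in\Pi$ and $\alpha+\beta>1$, or $e\notin\Pi$ and $\alpha+\beta<1$. So the loads are not both $\frac12$. A load $0$ excludes the first alternative, and a load $1$ excludes the second. ∎

These facts suffice for termination. To count pivots, we compare an execution with a fixed list of pairs. The procedure that builds the list is a form of the proposal phase of Irving's algorithm [13]; compare also [22]. For Zadeh's rule the list is needed only in the analysis.

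LEMMA 4. *From the preferences one can compute, in time $O(|V|+|E|)$, distinct pairs $g_1,\dots,g_h$, an entrance $p_j$ of each $g_j$, numbers $\lambda_j\in\{0,1\}$, and a vector $s^*\in\{0,1\}^V$ such that the following hold at every complementary basis.*

(a) *If none of $g_1,\dots,g_{j-1}$ is violated, then $a(p_j)=\lambda_j$.*

(b) *If none of $g_1,\dots,g_h$ is violated, then $s=s^*$.*

PROOF. Begin with an empty list. From each top in turn, send a token with initial label $0$, and move it as follows until it reaches a bottom. Suppose that it stands at an entrance $e_u^-$ of $e=uv$ with label $\lambda$.

1. If $e$ is not yet listed, append it as the next $g_j$ and set $p_j=e_u^-$ and $\lambda_j=\lambda$. Declare $e$ *crossed* if $\lambda=0$ and *straight* if $\lambda=1$. The declaration is permanent.
2. If $e$ is crossed, move the token to $e_v^+$ with label $1-\lambda$. If $e$ is straight, move it to $e_u^+$ with label $\lambda$.

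Let $\Pi^*$ be the set of pairs ever declared crossed; it need not give a basis. Each token follows the path of $H(\Pi^*)$ that starts at its top. Hence no position is visited twice, every bottom is visited, and the procedure takes linear time. Let $s^*_v$ be $1$ minus the label brought to the bottom of $v$.

Now fix any complementary basis. We claim that, as long as no token has moved through a pair violated at this basis, the label brought to each visited position equals its load. This is true at the tops. Consider a move from $e_u^-$ through a pair $e=uv=g_j$ that is not violated, and put $\alpha=a(e_u^-)$ and $\beta=a(e_v^-)$. By induction the token has label $\alpha$ and $a(p_j)=\lambda_j$.

If $e$ is crossed, one of $\alpha,\beta$ is $0$. Then $\alpha+\beta\le1$, and (5) gives $a(e_v^+)=1-\alpha$. If $e$ is straight, one of $\alpha,\beta$ is $1$. Then $\alpha+\beta\ge1$, and (5) gives $a(e_u^+)=\alpha$. In both cases the new label equals the load, which proves the claim.

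When $p_j$ is reached, the tokens have moved only through $g_1,\dots,g_{j-1}$. This gives (a). Applying the claim to the bottoms gives (b). ∎

Call a pivot on $g_j$ *regular* if none of $g_1,\dots,g_{j-1}$ is violated just before it. Call a pivot on an unlisted pair *regular* if no listed pair is violated just before it.

COROLLARY 5. *The following hold in every execution of Algorithm DP.*

(a) *For a listed pair and any $n\ge1$, the $n$th and $(n+1)$st pivots on that pair are not both regular.*

(b) *After a regular pivot on an unlisted pair, some listed pair is violated. Hence there is a next pivot, and it is not a regular pivot on an unlisted pair.*

PROOF. By Lemma 4(a) and Corollary 3, a regular pivot on $g_j$ adds $g_j$ to $\Pi$ if $\lambda_j=0$ and removes it if $\lambda_j=1$. Additions and removals of $g_j$ alternate, so (a) follows.

Before a regular pivot on an unlisted pair, $s=s^*$ by Lemma 4(b). After it, $s\ne s^*$ by Lemma 1. A second application of Lemma 4(b) gives (b). ∎

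THEOREM 6. *Let Algorithm DP be started at any complementary basis of any stable matching problem, bipartite or not.*

(a) *However the violated pairs are selected, the execution is an execution of Algorithm FDS, repeats no basis, and stops at a basic feasible solution of* (1). *The final $x$ is half-integral. In a marriage problem it is the incidence vector of a stable matching.*

(b) *Under Zadeh's rule, with any tie-breaking, there are at most $2|E|^2$ pivots.*

(c) *There is an ordering of $E$, computable in linear time and independent of the initial basis, for which the least-index rule makes at most $2|E|$ pivots.*

PROOF. We first prove (a). By Lemma 1, each pivot is an iteration of Algorithm FDS. Suppose that consecutive sets $\Pi_0,\Pi_1,\dots,\Pi_q$ of the execution satisfy $\Pi_q=\Pi_0$ with $q\ge1$. Let $F$ be the set of pairs on which these $q$ pivots are made.

The first of the pivots is on a pair that is violated at $\mathcal B(\Pi_0)$. By Corollary 3, that pair has an entrance on a path of $H(\Pi_0)$. Follow this path from its top to the first position $p$ that is an entrance of a pair of $F$, and call that pair $g$. The arcs traversed belong to pairs outside $F$, so they are present in every $H(\Pi_i)$. By Lemma 2(a), the load at $p$ is the same number $\lambda\in\{0,1\}$ at all the bases $\mathcal B(\Pi_i)$.

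By Corollary 3, the pivots on $g$ in this stretch are all additions if $\lambda=0$ and all removals if $\lambda=1$. There is at least one of them, so $\Pi_q\neq\Pi_0$, a contradiction. Thus no basis is repeated and the execution stops. At that point $x,t\ge0$, because no pair is violated. Lemma 2(b) gives $s\ge0$ and the assertions about $x$.

We next prove (b). If $n$ pivots have been made on a pair so far, call $\lfloor n/2\rfloor$ its *level*. The two variables of a pair leave the basis alternately, so the level is the number of times that its currently basic variable has left. Zadeh's rule therefore selects a violated pair of minimum level.

We show by induction on $j$ that there are at most $2j-1$ pivots on $g_j$. By the induction hypothesis, each of $g_1,\dots,g_{j-1}$ has level at most $j-2$ throughout the execution. The $(2j-1)$st and $2j$th pivots on $g_j$ would both be made when $g_j$ has level $j-1$. At those moments none of $g_1,\dots,g_{j-1}$ could be violated, since the rule would then have selected a pair of lower level. Both pivots would be regular, contrary to Corollary 5(a). This completes the induction.

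In particular, listed pairs always have level at most $h-1$. Call a pivot *late* if it is made on an unlisted pair of level at least $h$. Each unlisted pair has at most $2h$ pivots that are not late, so the number of pivots that are not late is at most

$$\sum_{j=1}^h(2j-1)+2h(|E|-h)=2h|E|-h^2\le|E|^2 .$$

When a late pivot is selected, no listed pair is violated, so the pivot is regular. By Corollary 5(b), it is immediately followed by a pivot that is not late. The total is therefore at most $2|E|^2$.

To prove (c), order the pairs as $g_1,\dots,g_h$, followed by the unlisted pairs in any order. Under the least-index rule every pivot is then regular. By Corollary 5(a) there is at most one pivot on each listed pair. By Corollary 5(b), each pivot on an unlisted pair is immediately followed by one on a listed pair. The total is at most $2h\le2|E|$. ∎

The argument for (a) resembles the proof that the decomposable cube orientations of Schurr and Szabó [20] are acyclic. Here, however, some sets $\Pi$ give no basis, and a basic variable can be zero. Part (a) depends only on Lemmas 1 and 2 and Corollary 3. It uses neither the Gale-Shapley theorem nor the integrality theorem of [19, 23], and so it derives the existence of stable marriages from the dual simplex method, as sought in [2].

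Unlike the Gale-Shapley algorithm, Algorithm DP can reach every stable matching $\mu$ from $\mathcal B(\emptyset)$, even under Zadeh's rule. Indeed, if $\Pi\subseteq\mu$, then every pair of $\mu\setminus\Pi$ is violated, so the pairs of $\mu$ can be added one at a time.

## 5. LOWER BOUNDS

If $E$ consists of disjoint pairs, every execution from $\mathcal B(\emptyset)$ makes $|E|$ pivots. So the bound of Theorem 6(c) is within a factor of two of the best possible. The next theorem shows that the ordering in (c) cannot be arbitrary and that the order of the bound in (b) is exact. The construction realizes Murty's exponential example for complementary pivoting [16] inside a marriage problem.

THEOREM 7. *For each even $k\ge2$ there is a marriage problem with $k$ men, $k$ women, and $3k-2$ pairs for which the following hold when Algorithm DP starts at $\mathcal B(\emptyset)$.*

(a) *For some ordering of the pairs, the least-index rule makes at least $2^{k-1}$ pivots.*

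(b) *For some tie-breaking, Zadeh's rule makes at least $k^2/2$ pivots.*

PROOF. The pairs are the *rungs* $r_i=m_iw_i$ for $1\le i\le k$, and the *links* $\ell_i=m_iw_{i+1}$ and $\ell_i'=m_{i+1}w_i$ for $1\le i<k$. Each of $m_i,w_i$ ranks first the link to a player of index $i-1$, then $r_i$, and last the link to a player of index $i+1$. Links that do not exist are omitted.

Both executions begin with pivots on

$$\ell_{k-1},\ \ell'_{k-1},\ \dots,\ \ell_1,\ \ell'_1. \tag{6}$$

When the turn of a link comes, neither the link nor any pair that one of its players prefers to it is in $\Pi$. Its surplus variable is therefore $-1$, and it is violated. One entrance of each link is a top, so by Corollary 3 a link is never violated once it is in $\Pi$.

From now on all links are in $\Pi$. Let $b_i=1$ if $r_i$ is violated and $b_i=0$ otherwise, and put $b_0=0$. Let $\pi_i=1$ if $r_i\in\Pi$ and $\pi_i=0$ otherwise.

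We claim that both entrances of $r_i$ have load $b_{i-1}$. For $i=1$ they are tops. If the claim holds for $i$, then Lemma 2(c) shows that $r_i$ is violated exactly when $b_{i-1}=\pi_i$. Both exits of $r_i$ have load $0$ in that case and load $1$ otherwise, so their load is $1-b_i$. Crossing arcs of $\ell_i$ and $\ell_i'$ lead from these exits to the entrances of $r_{i+1}$, which therefore have load $b_i$. This proves the claim, and it gives

$$b_i\equiv 1+b_{i-1}+\pi_i \pmod 2 .$$

Thus the string $b_1\cdots b_k$ equals $1010\cdots10$ after the pivots (6), and a pivot on $r_i$ complements exactly the bits $b_i,\dots,b_k$.

For (a), order the pairs as in (6), followed by $r_k,\dots,r_1$. The least-index rule first makes the pivots (6). Each later pivot is on the rung of the last $1$ in the string, and it decreases the binary number $b_1\cdots b_k$ by one. This number starts at no less than $2^{k-1}$.

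For (b), the pivots (6) are made at level $0$ and so obey Zadeh's rule. We continue in rounds $d=0,\dots,k/2-1$. At the start of round $d$, the first $2d$ bits are $0$, the remaining $k'=k-2d$ bits read $1010\cdots10$, and each of the last $k'$ rungs has had $2d$ pivots. Number these rungs $1,\dots,k'$, and pivot on them in four groups:

$$3,4,\dots,k';\qquad 1;\qquad k',k'-1,\dots,3;\qquad 2.$$

The first and third groups are empty if $k'=2$. Each pivot is on a rung whose bit is currently $1$, and the four groups transform the $k'$ bits as follows:

$$1010\cdots10\ \to\ 1000\cdots00\ \to\ 0111\cdots11\ \to\ 0101\cdots01\ \to\ 0010\cdots10 .$$

Each of the rungs $3,\dots,k'$ receives two pivots, so the conditions for the next round hold. Every pivot of the round is made at level $d$, while every violated pair has level at least $d$. Zadeh's rule is therefore obeyed. The round has $2k'-2$ pivots, and summing over $k'=2,4,\dots,k$ gives $k^2/2$. ∎

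Our results concern diagonal pivots and the zero objective. They give no bound for the dual simplex method when a cost is to be minimized over (1). In a roommates problem the final solution may be fractional, and we do not claim that it is integral whenever a stable matching exists. We also do not know whether selecting a violated pair uniformly at random leads to a polynomial expected number of pivots.

## REFERENCES

1. H. G. Abeledo and U. G. Rothblum, Stable matchings and linear inequalities, *Discrete Appl. Math.* 54:1–27 (1994).
2. H. G. Abeledo and U. G. Rothblum, Courtship and linear programming, *Linear Algebra Appl.* 216:111–124 (1995).
3. H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking, Uncoordinated two-sided matching markets, *SIAM J. Comput.* 40:92–106 (2011).
4. A. E. Black, S. Kafer, and L. Sanità, Escaping degeneracy by following shadow edges, arXiv:2610.12130, 2026.
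5. M. Cohn and A. Lempel, Cycle decomposition by disjoint transpositions, *J. Combin. Theory Ser. A* 13:83–89 (1972).
6. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
7. Y. Disser, O. Friedmann, and A. V. Hopp, An exponential lower bound for Zadeh's pivot rule, *Math. Programming* 199:865–936 (2023).
8. Y. Faenza, C. He, and J. Sethuraman, Scarf's algorithm and stable marriages, arXiv:2303.00791, 2023.
9. T. Feder, A new fixed point approach for stable networks and stable marriages, *J. Comput. System Sci.* 45:233–284 (1992).
10. J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi, Pivoting in linear complementarity: Two polynomial-time cases, *Discrete Comput. Geom.* 42:187–205 (2009).
11. K. Fukuda, H.-J. Lüthi, and M. Namiki, The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP, *Internat. Trans. Oper. Res.* 4:273–284 (1997).
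12. D. Gale and L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69:9–15 (1962).
13. R. W. Irving, An efficient algorithm for the "stable roommates" problem, *J. Algorithms* 6:577–595 (1985).
14. D. E. Knuth, *Mariages Stables*, Presses Univ. Montréal, Montréal, 1976.
15. K. G. Murty, Note on a Bard-type scheme for solving the complementarity problem, *Opsearch* 11:123–130 (1974).
16. K. G. Murty, Computational complexity of complementary pivot methods, *Math. Programming Stud.* 7:61–73 (1978).
17. A. E. Roth, U. G. Rothblum, and J. H. Vande Vate, Stable matchings, optimal assignments, and linear programming, *Math. Oper. Res.* 18:803–828 (1993).
18. A. E. Roth and J. H. Vande Vate, Random paths to stability in two-sided matching, *Econometrica* 58:1475–1480 (1990).
19. U. G. Rothblum, Characterization of stable matchings as extreme points of a polytope, *Math. Programming* 54:57–67 (1992).
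20. I. Schurr and T. Szabó, Finding the sink takes some time, *Discrete Comput. Geom.* 31:627–642 (2004).
21. A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3:322–333 (1978).
22. A. Subramanian, A new approach to stable matching problems, *SIAM J. Comput.* 23:671–700 (1994).
23. J. H. Vande Vate, Linear programming brings marital bliss, *Oper. Res. Lett.* 8:147–153 (1989).
24. N. Zadeh, What is the worst case behavior of the simplex algorithm?, Technical Report 27, Dept. of Operations Research, Stanford Univ., 1980.
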